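# Threshold Crossings: Provably Training Deep Spiking Neural Networks and Finding Their Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking Neural Networks (SNNs) are trained, and their lottery tickets are searched for, with surrogate gradients. These are not gradients of the loss, and existence theorems for tickets do not show that the search succeeds. We determine the training dynamics of wide leaky integrate-and-fire networks of any depth and latency, with hard thresholds and resets, under arbitrarily small parameter noise. No assumption is made on the membrane potentials. We then prove three results. On every separated dataset, a sufficiently narrow surrogate of moderate height converges at a geometric rate. No single surrogate function works on all data: each one diverges on a linearly separable task with two timesteps. A new backward rule, which smooths the whole spike train, converges on every dataset of distinct spike trains with a bias channel, for every rational decay factor. The same theorems hold when only a pruning mask is trained. Hence gradient-based search finds strong lottery tickets in deep SNNs at every fixed sparsity.

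## 1 Introduction

SNNs compute with binary spikes, which makes them cheap to run on neuromorphic chips. The small memory of these chips makes pruning important. The Lottery Ticket Hypothesis (LTH) says that a random network has a sparse sub-network that trains as well as the whole [1]. Its strong form asks for a sub-network that needs no weight training [2].

Yao et al. [3] gave an existence theorem for strong tickets in SNNs. They assume that the membrane potentials of the target network have a bounded density in a *crisis neighborhood* of the threshold, and their construction reads the target's weights. In their experiments, as in practice, tickets are instead found from data with surrogate gradients [4, 5]. A theory of lottery tickets in SNNs therefore needs a theory of this algorithm. To our knowledge, its convergence has not been proved even for dense multilayer spiking networks.

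Two difficulties stand in the way. First, the output is piecewise constant in the hidden weights, so the chain rule says nothing about an update. Everything depends on the few neurons near the threshold, and training itself decides which neurons are there. Second, one changed spike resets the neuron and moves its later spikes. A surrogate applied separately at each timestep does not reproduce this effect.

We resolve the first difficulty by a change of measure, and the second by a kernel that records the full jump of a spike train at each threshold crossing.

**Informal version of Theorems 4.6, 5.1, 6.1 and 6.3.** Train a sufficiently wide SNN with arbitrarily small parameter noise.

1. For every separated dataset, some standard surrogate converges, at any depth and latency.
2. For every standard surrogate, training diverges on some linearly separable spike dataset.
3. One explicit backward rule converges on all spike datasets with a bias channel, at any depth, latency and rational decay factor.
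4. All of this also holds when the weights are frozen and only a mask is trained. The resulting ticket can be made to match the trained dense network on training and test inputs.

Our contributions are the following.

- We show that the crisis neighborhood stays under control throughout training (Section 3).
- We derive the training dynamics of the discontinuous network and prove convergence, even when the readout receives no gradient (Section 4).
- We prove that the mask search used in [3], with added noise, finds strong tickets (Section 5).
- We prove that no choice of surrogate function is always safe, and give a replacement that is (Section 6).

## 2 Related Work

**Lottery tickets.** Strong tickets are known to exist in ReLU networks [6, 7] and quantized networks [8]. For SNNs, [9] gives experiments and [3] the conditional theorem described above. These constructions start from a known target network. We analyze the edge-popup search of [2], which starts from data.

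**Theory of surrogate gradients.** Zenke and Vogels [10] observed that the scale of a surrogate matters more than its shape. Gygax and Zenke [11] showed that surrogate gradients need not be gradients of any loss. Guarantees exist for two-layer networks with binary activations [12, 13], for a smoothed forward pass [14], and for convex programs that replace surrogate training [15].

The closest work is by Eilers, Memmesheimer and Goedeke [16]. They extend the neural tangent kernel [17] to an asymmetric pairing of true and surrogate gradients, an idea we use. Their training theorem requires a smooth activation and assumes that the kernel is positive; for the sign function they give numerical evidence. Eamaz [18] weights jumps by their crossing frequency in three-layer low-bit networks, and exhibits growing loss under the identity surrogate. Neither treats membrane dynamics or resets.

**Noise and smoothing.** Parameter noise is part of established methods for training sparse networks [19, 20]. Comparing noisy descent with pure noise is a known device; see [21]. Gaussian smoothing of a single threshold has been used to build surrogates [22]. Our rule smooths the neuron's entire response in time.

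## 3 Probabilistic Modeling for Spiking Networks under Training

**Leaky Integrate-and-Fire (LIF) neurons.** Fix a threshold $\theta>0$, a decay factor $\beta\in(0,1)$ and a latency $T$. Given a current $X\in\mathbb R^T$, set $h_0=0$ and

$$u_t=h_{t-1}+X_t,\qquad s_t=\mathbf 1\{u_t\ge\theta\},\qquad h_t=\beta u_t(1-s_t). \tag{1}$$

This is the model of [3] with reset potential $0$. Write $S(X)=(s_1,\dots,s_T)$.

A *window* is a vector $c\in\mathbb R^T$ with $c_j=\beta^{t-j}$ on an interval $i\le j\le t$ and zero elsewhere. Each $u_t$ equals $c\cdot X$ for the window that starts after the previous spike. So $S$ is locally constant outside

$$\mathcal H=\bigcup_c\{X:c\cdot X=\theta\}.$$

Let $S^-(X)=\lim_{a\downarrow0}S(X-a\mathbf 1)$. The *jump* $\Delta(X)=S(X)-S^-(X)$ includes all the later spikes moved by a crossing.

**Backward rules.** A backward rule replaces the Jacobian of $S$ by a bounded map $J:\mathbb R^T\to\mathbb R^{T\times T}$. We require $J(X)=J_{S(X)}(X)$, where $J_s$ is continuous for each $s\in\{0,1\}^T$. The rule may depend on the layer and the input. Put

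$$\bar J(X)=\tfrac12\big(J_{S(X)}(X)+J_{S^-(X)}(X)\big).$$

The *standard rule* with surrogate function $\psi$ is backpropagation through time [4, 5]:

$$J_{ti}=\psi(u_t-\theta)\prod_{j=i}^{t-1}\beta\big(1-s_j-\nu u_j\psi(u_j-\theta)\big)\quad(i\le t), \tag{2}$$

with $J_{ti}=0$ for $i>t$. Here $\nu=1$ differentiates the reset and $\nu=0$ detaches it. A *surrogate function* is continuous, bounded, nonnegative and not identically zero. If $\nu=1$, we also require $u\psi(u)$ to be bounded.

**The network.** An input is a matrix $x\in\mathbb R^{d\times T}$. There are $L\ge1$ hidden layers of width $m$, followed by one linear output unit. Layer $0$ lists each row of $x$ exactly $m$ times, so that input connections can also be pruned. For dense training this is exactly equivalent to an ordinary first layer. With $r=\mathbf 1/T$,

$$X^l_i=m^{-1/2}\sum_jW^l_{ij}s^{l-1}_j,\qquad s^l_i=S(X^l_i),\qquad f=r\cdot X^{L+1}. \tag{3}$$

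Let $W^\circ$ have independent standard Gaussian entries, and fix a density $p\in(0,1)$. We train a vector $\zeta$, with one entry per connection, and freeze a vector $w$. There are three modes.

| Mode | Initial $\zeta_0$ | Frozen $w$ | Weights $W$ |
|---|---|---|---|
| dense | $W^\circ$ | $1$ | $\zeta$ |
| sparse | $W^\circ$ | independent Bernoulli$(p)/\sqrt p$ | $w\odot\zeta$ |
| mask | independent $N(0,1)$ scores | $W^\circ/\sqrt p$ | $w$ on the top fraction $p$ of scores in each layer, else $0$ |

The backward pass starts from $q^L_i=W^{L+1}_ir$ and computes

$$e^l_i=J(X^l_i)^\top q^l_i,\qquad q^{l-1}_j=m^{-1/2}\sum_iW^l_{ij}e^l_i,$$

$$g^l_{ij}=m^{-1}w^l_{ij}\,e^l_i\cdot s^{l-1}_j\quad(l\le L),\qquad g^{L+1}_j=\alpha m^{-1/2}w^{L+1}_j\,r\cdot s^L_j. \tag{4}$$

The flag $\alpha\in\{0,1\}$ says whether the readout receives a gradient. In mask mode, (4) is the edge-popup gradient.

**Training.** Fix a finite training set $\mathcal D$ with labels $y$, inside a finite set $\mathcal X$ that also contains the test inputs. For a noise level $\tau\in(0,1)$, let $\lambda=\sqrt{1-\tau^2}$ and

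$$\zeta_{k+1}=\lambda\zeta_k+\tau\xi_k-v_k,\qquad v_k=\frac\eta\mu\sum_{x\in\mathcal D}\big(f_k(x)-y(x)\big)\,g(\zeta_k;x). \tag{5}$$

The $\xi_k$ are independent standard Gaussian vectors, and $f_k(x)=f(\zeta_k;x)$. We set $\mu=1$ in the first two modes. In mask mode $\mu=\varphi(z_p)/p$, where $\varphi$ is the standard normal density and $z_p$ its upper $p$-quantile. The forward pass is always the deterministic model (1).

We say that an event holds *with confidence $1-\delta$* if there is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0)$, its probability is at least $1-\delta$ for all $m\ge m_0(\tau)$.

**Probabilistic modeling.** Let $K^0(x,x')=x^\top x'$. Recursively, let $(X^l(x))_{x\in\mathcal X}$ be centered Gaussian with covariance $K^{l-1}$, and put

$$K^l(x,x')=\mathbb E\,S(X^l(x))\,S(X^l(x'))^\top .$$

**Definition 3.1 (Crossing kernel).** Fix $x,x'$ and write $X=X^l(x)$, $X'=X^l(x')$. Let $\pi_c$ be the density of $c\cdot X$ at $\theta$, and define

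$$\mathcal T^l(M)=\sum_c\pi_c\,\mathbb E\big[\Delta(X)\,c^\top M\,\bar J(X')^\top\,\big|\,c\cdot X=\theta\big]. \tag{6}$$

The sum has one window for each distinct nonzero random variable $c\cdot X$. Set $M^1=K^0$ and $M^{l+1}=K^l+\mathcal T^l(M^l)$. The crossing kernel is

$$\Theta(x,x')=r^\top\big(\alpha K^L+\mathcal T^L(M^L)\big)r .$$

Two lemmas replace the density assumption of [3]. The first bounds the crisis probability for Gaussian currents. The second carries such bounds from initialization through training.

**Lemma 3.2.** Every centered Gaussian $X\in\mathbb R^T$ satisfies $\mathbb P(\operatorname{dist}(X,\mathcal H)\le a)\le Ca$ for all $a>0$, where $C$ depends only on $T$ and $\theta$.

**Lemma 3.3.** For every measurable set $E$ and every $R>0$,

$$\mathbb P\big((w,\zeta_k)\in E\big)\le\mathbb P\Big(\max_{j<k}|v_j|>R\Big)+e^{kR^2/(2\tau^2)}\,\mathbb P\big((w,\zeta_0)\in E\big)^{1/2}.$$

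The bound does not involve the number of parameters or any continuity of the update.

## 4 Proving Convergence for Spiking Neural Networks

The argument has five steps. Proofs are in Appendices B and C.

*Step 1: Smooth approximation.* Let $S_\varepsilon,J_\varepsilon$ be the convolutions of $S,J$ with a standard mollifier supported in the ball of radius $\varepsilon$. In the first two modes let $\chi_\varepsilon$ be the identity. In mask mode let it be smooth and nondecreasing, equal to $0$ below $z_p-\varepsilon$ and to $1$ above $z_p+\varepsilon$. Define $f^\varepsilon,g^\varepsilon$ by (3) and (4), using $S_\varepsilon$, $J_\varepsilon$ and $W^\varepsilon=w\odot\chi_\varepsilon(\zeta)$. These objects appear only in the analysis.

Call a random quantity $U$ *negligible* if $\lim_{\varepsilon\to0}\limsup_{m\to\infty}\mathbb P(|U|>\delta)=0$ for all $\delta>0$.

**Lemma 4.1.** At initialization, $f-f^\varepsilon$ and $|g-g^\varepsilon|$ are negligible.

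*Step 2: Linearization.*

**Lemma 4.2.** For fixed $\varepsilon$ and $R$, in probability as $m\to\infty$,

$$\sup_{|h|\le R}\Big(|\nabla f^\varepsilon(\zeta_0+h)-\nabla f^\varepsilon(\zeta_0)|+|g^\varepsilon(\zeta_0+h)-g^\varepsilon(\zeta_0)|\Big)\to0 .$$

*Step 3: Identification of the kernel.*

**Lemma 4.3.** Let $\zeta,\zeta'$ be jointly Gaussian standard vectors, independent of $w$, with cross-covariance $\rho I$, where $0<\rho<1$.

(a) As $m\to\infty$, $\langle\nabla f^\varepsilon(\zeta;x),g^{\varepsilon'}(\zeta';x')\rangle$ converges in probability to a constant. These constants have a limit $\mu\Theta_\rho(x,x')$ as $(\varepsilon,\varepsilon')\to0$, and $\Theta_\rho\to\Theta$ as $\rho\uparrow1$.

(b) The pair $(f(\zeta;\cdot),f(\zeta';\cdot))$ converges in law to a centered Gaussian pair, whose difference tends to zero as $\rho\uparrow1$.

*Step 4: Dynamics of the spiking network.* Lemma 3.3 keeps Step 1 valid along the whole trajectory. This gives the following theorem, which assumes nothing about the data.

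**Theorem 4.4 (Training dynamics).** Take any backward rule, any mode and any $\eta>0$. Let $F_0=f_0$ and

$$F_{k+1}(x)=F_k(x)-\eta\sum_{x'\in\mathcal D}\Theta(x,x')\big(F_k(x')-y(x')\big). \tag{7}$$

For every $k$ and $\delta>0$, with confidence $1-\delta$,

$$\max_{j\le k}\ \max_{x\in\mathcal X}|f_j(x)-F_j(x)|\le\delta .$$

We say that training *converges on $\mathcal D$* if the following holds for all labels, all three modes, both values of $\alpha$ and every sufficiently small $\eta$. There is $C$ such that, for each $\delta\in(0,\frac12)$ and each $k\ge C\log(1/\delta)$, the training error satisfies $|f_k-y|\le\delta$ with confidence $1-\delta$.

It suffices that the symmetric part of $\Theta$ on $\mathcal D$ has least eigenvalue $\lambda_0>0$. Indeed, $\|I-\eta\Theta\|_{\rm op}^2\le1-\eta\lambda_0$ for $\eta\le\lambda_0/\|\Theta\|_{\rm op}^2$, and $\mathbb Ef_0(x)^2\le1/p$. Markov's inequality and Theorem 4.4 then give convergence.

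*Step 5: Positivity.* An extra spike can delete a later one, so a jump $\Delta$ can have negative entries. Its sum, however, is never negative.

**Lemma 4.5.** If $X\le X'$ coordinatewise, then $\mathbf 1\cdot S(X)\le\mathbf 1\cdot S(X')$.

Call $\mathcal D$ *separated* if its inputs are nonzero and, for distinct $x,x'\in\mathcal D$ and windows $c,c'$, the equality $xc=x'c'$ holds only when both sides vanish. Generic datasets are separated. So are pairwise non-parallel images repeated at every timestep.

**Theorem 4.6 (Convergence of standard surrogates).** Fix $L,T,\beta,\theta,\nu$. Each nonzero input $x$ has a number $\gamma_0(x)>0$ with the following property. Let $\mathcal D$ be separated and let $0<\gamma<\min_{x\in\mathcal D}\gamma_0(x)$. Let $\psi_0\ge0$ be continuous, with $\psi_0(0)=1$ and $u\psi_0(u)$ bounded. Then, for all sufficiently small $b>0$, the standard rule with $\psi(u)=\gamma\psi_0(u/b)$ converges on $\mathcal D$.

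This covers the triangular, sigmoid, arctangent and Gaussian surrogates. The admissible height is a condition on single inputs. The limiting kernel in the proof depends on the height but not on the shape $\psi_0$, which is consistent with the experiments of [10].

## 5 Searching for Winning Tickets by Gradient Descent

The kernel $\Theta$ is the same in all three modes. The modes differ only through their initial outputs, whose effect a small output gain removes. Training *with gain $a$* means training on the labels $y/a$ and predicting $af$.

**Theorem 5.1 (Lottery tickets).** Fix any density $p\in(0,1)$. Suppose $\Theta+\Theta^\top$ is positive definite on $\mathcal D$, as it is under Theorem 4.6 or Theorem 6.3, and let $\eta$ be small. For $\delta\in(0,\frac12)$ there is $k=O(\log(1/\delta))$ such that, for every sufficiently small gain, the following holds with confidence $1-\delta$. After $k$ steps, these three networks have training error at most $\delta$ and agree within $\delta$ at every point of $\mathcal X$:

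1. the dense network trained from $W^\circ$;
2. a random sub-network of $W^\circ$ of density $p$, trained in isolation;
3. the sub-network of $W^\circ$ of density $p$ found by edge-popup, with no weight trained.

Both sub-networks carry the fixed normalization $p^{-1/2}$.

*Proof.* Let $\bar F_k$ solve (7) from $\bar F_0=0$. Choose $k$ with $|\bar F_k-y|\le\delta/2$ on $\mathcal D$. By linearity, the solution with labels $y/a$ satisfies $|aF_k-\bar F_k|\le C_ka|f_0|$ on $\mathcal X$. For small $a$, Theorem 4.4 therefore puts each of the three prediction vectors within $\delta/2$ of $\bar F_k$ with confidence $1-\delta/3$. ∎

## 6 A Backward Rule Based on Probabilistic Modeling

**Discussion.** In Theorem 4.6 the surrogate is chosen after the data. One may hope that a well-designed function $\psi$ works on all data. No such function exists, whether narrow, wide, asymmetric or constant. A *spike dataset* is a set of distinct inputs with entries in $\{0,a\}$, for a common amplitude $a>0$.

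**Theorem 6.1 (Every surrogate function fails).** Let $L=1$ and $T=2$, and fix any $\beta,\theta,\nu,\alpha$ and any surrogate function $\psi$. There is a linearly separable spike dataset with labels $\pm1$ on which $\Theta$ has a negative eigenvalue. In every mode and for all $\eta,\delta,H>0$, there is a step $k$ at which $|f_k-y|\ge H$ with confidence $1-\delta$.

The task is to decide which of two groups of channels fired first. The surrogate misjudges the relative influence of the two timesteps, and so the updates increase the error. The proof is in Appendix D.

**Design of the rule.** We smooth the whole map from currents to spike trains, in a way that preserves the law of the current. Fix $\varrho\in(0,1)$. For layer $l$ and input $x$, let $\Sigma=K^{l-1}(x,x)$, let $\Pi$ project orthogonally onto its range, and let $\tilde X\sim N(0,\Sigma)$. Define

$$S^\varrho(X)=\mathbb E\,S\big(\varrho\Pi X+\sqrt{1-\varrho^2}\,\tilde X\big).$$

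The *spike-train rule* is its Jacobian,

$$J(X)=DS^\varrho(X)=\frac{\varrho}{\sqrt{1-\varrho^2}}\,\mathbb E\Big[S\big(\varrho\Pi X+\sqrt{1-\varrho^2}\,\tilde X\big)\tilde X^\top\Big]\Sigma^+ . \tag{8}$$

It is smooth, bounded and has bounded derivatives. It averages simulations of a single neuron, and does not depend on the labels or on the other inputs.

**Definition 6.2.** Let $c^\circ$ be the window supported on all of $\{1,\dots,T\}$. A dataset is *resolvable* if every $x\in\mathcal D$ satisfies:

1. $xc^\circ\ne x'c$ for all other $x'\in\mathcal D$ and all windows $c$;
2. for some $z\in\mathbb R^d$, the current $x^\top z$ causes its first spike at time $T$.

**Theorem 6.3 (Convergence of the spike-train rule).** For all $L,T$ and $\varrho$, the rule (8) has a symmetric positive semidefinite crossing kernel. On every resolvable dataset the kernel is positive definite and training converges. Resolvable datasets include those constructed for Theorem 6.1. If $\beta$ is rational or transcendental, they also include every spike dataset with a bias channel, meaning a channel that fires at all times in all inputs.

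The proof is in Appendix E. Inputs may share frames, or differ in a single spike.

**Corollary 6.4.** Let $\beta$ be rational or transcendental. Let $\hat G:\{0,1\}^{d\times T}\to\{\pm1\}$ be any classifier, for example the decision of a target SNN. For every $L$, $p$ and $\delta$, edge-popup with the rule (8) finds, with confidence $1-\delta$, a sub-network of the random SNN with a bias channel such that $\operatorname{sign}f=\hat G$ on every input.

*Proof.* Take all inputs as $\mathcal D$, label them by $\hat G$, and train until the error is below $1$. ∎

## 7 Conclusions

We determined how surrogate gradients move the output of a wide, deep LIF network. Standard surrogates converge when tuned to separated data, no one of them is safe on all data, and smoothing the whole spike train removes the failure. The same analysis shows that mask training finds strong lottery tickets.

The results have three limits. The noise may be arbitrarily small, but the proof does not cover $\tau=0$. The required width is finite but not explicit, and it is chosen after the number of steps. Finally, the analysis concerns feedforward networks in the kernel regime, so it does not explain feature learning or the advantage of magnitude-based masks at small widths.

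## A Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm. For an array indexed by neurons, $\|v\|^2=m^{-1}\sum_i|v_i|^2$. The symbols $O_P,o_P$ refer to $m\to\infty$. Constants $C$ never depend on $m$.

We often factor $K^{l-1}=AA^\top$, jointly over all inputs, with $A$ injective. Then $X^l(x)=A_xZ$ for one standard Gaussian vector $Z$.

The map $z\mapsto S(A_xz)$ is constant on the cells cut out by the hyperplanes $c\cdot A_xz=\theta$, and it vanishes near $0$. Since $\theta\ne0$, two such hyperplanes coincide only if their linear forms are equal. At a point on exactly one hyperplane, the values on its two sides are therefore $S(A_xz)$ and $S^-(A_xz)$. Hence, as distributions,

$$D_z\,S(A_xz)=\sum_c\Delta(A_xz)\,c^\top A_x\ \delta_0(c\cdot A_xz-\theta), \tag{S.1}$$

with one window for each hyperplane and $\delta_0$ the Dirac mass.

## B Proofs of the Training Dynamics

### B.1 Lemmas 3.2 and 3.3

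*Proof of Lemma 3.2.* There are at most $T^2$ windows, each of norm at most $\sqrt T$. On $[\theta/2,3\theta/2]$, a centered normal law has density at most $1/\theta$, whatever its variance. A union bound gives the claim for $a\sqrt T\le\theta/2$. For larger $a$ it is trivial. ∎

*Proof of Lemma 3.3.* Replace the drift $v_j$ by $\tilde v_j=v_j\mathbf 1\{|v_j|\le R\}$. The new chain agrees with the original through step $k$ unless $\max_{j<k}|v_j|>R$. Its path law has density

$$\Lambda=\prod_{j<k}\exp\Big(-\frac{\langle\tilde v_j,\xi_j\rangle}\tau-\frac{|\tilde v_j|^2}{2\tau^2}\Big)$$

with respect to the chain without drift. Successive conditioning gives $\mathbb E\Lambda^2\le e^{kR^2/\tau^2}$. The chain without drift is stationary, so Cauchy–Schwarz finishes the proof. ∎

### B.2 Bounds at initialization

The true gradient $\nabla f^\varepsilon$ also has the form (4). It uses $DS_\varepsilon$ for $J$, the multipliers $\omega=w\odot\chi'_\varepsilon(\zeta)$ for $w$, and $\alpha=1$. The bounds below apply to $g$, $g^\varepsilon$ and $\nabla f^\varepsilon$. Only for the last do the constants depend on $\varepsilon$.

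In every mode $W=\Xi\odot\Gamma$ and $W^\varepsilon=\Xi^\varepsilon\odot\Gamma$. Here $\Gamma$ is standard Gaussian and independent of the factors $\Xi,\Xi^\varepsilon$, whose entries lie in $[0,p^{-1/2}]$. Latała's theorem [23] states that a matrix with independent centered entries $a_{ij}$ satisfies

$$\mathbb E\|(a_{ij})\|_{\rm op}\le C\Big(\max_i\big(\textstyle\sum_j\mathbb Ea_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb Ea_{ij}^2\big)^{1/2}+\big(\sum_{ij}\mathbb Ea_{ij}^4\big)^{1/4}\Big).$$

Conditioning on the factors shows that each $W^l$ and $W^{\varepsilon,l}$ has operator norm $O_P(\sqrt m)$.

In mask mode, two events have probability tending to one. The cutoff score of each layer is within $\varepsilon$ of $z_p$. By Hoeffding's inequality, each row and column has at most $C\varepsilon m$ scores within $\varepsilon$ of $z_p$. On these events $\Xi-\Xi^\varepsilon$ is supported on those entries. Latała's theorem then bounds the conditional mean of $\|W^l-W^{\varepsilon,l}\|_{\rm op}$ by $C\varepsilon^{1/4}\sqrt m$. In the other modes the difference is zero. Thus

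$$m^{-1/2}\|W^l-W^{\varepsilon,l}\|_{\rm op}\ \text{ is negligible.} \tag{S.2}$$

We also have

$$\max|w_{ij}|=O_P(\sqrt{\log m}),\qquad\max_i\frac1m\sum_jw_{ij}^4=O_P(1),\qquad\frac1m\sum_i|q_i^l|^4=O_P(1). \tag{S.3}$$

The first bound follows from Gaussian tails. The second follows from Chebyshev's inequality and a union bound over rows. For the third, $q^l$ is the image of $W^{L+1}$ under a linear map of norm $O_P(1)$ that depends only on the hidden layers. Given these layers and the factors, each coordinate is centered Gaussian, with variances bounded by a common $O_P(1)$.

For any array $e$ and any bounded array $s$, Cauchy–Schwarz and (S.3) give

$$\sum_{ij}\big(m^{-1}w_{ij}\,e_i\cdot s_j\big)^2\le O_P(1)\,\|e\|^2\|s\|. \tag{S.4}$$

The corresponding sum for the readout is at most $O_P(1)\|s\|$. In particular, all three gradients have norm $O_P(1)$.

Finally, compare one of these networks with a second one, marked by tildes. Since the backward matrices are bounded,

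$$\begin{aligned}\|e^l-\tilde e^l\|&\le C\|q^l-\tilde q^l\|+C\Big(\frac1m\sum_i|q^l_i|^4\Big)^{1/4}\|J(X^l)-\tilde J(\tilde X^l)\|^{1/2},\\ \|q^{l-1}-\tilde q^{l-1}\|&\le m^{-1/2}\big(\|\tilde W^l\|_{\rm op}\|e^l-\tilde e^l\|+\|W^l-\tilde W^l\|_{\rm op}\|e^l\|\big).\end{aligned} \tag{S.5}$$

### B.3 The wide limit of two smooth networks

Consider the $\varepsilon$-network at $\zeta$ and the $\varepsilon'$-network at $\zeta'$, as in Lemma 4.3. Primes mark the second network. For a single connection put

$$\sigma^2=\mathbb EW^2,\qquad\sigma'^2=\mathbb EW'^2,\qquad\bar\rho=\mathbb EWW',\qquad\mu_\varepsilon=\mathbb E\,w^2\chi_\varepsilon'(\zeta).$$

Start from $Q^0=Q'^0=P^0=K^0$. Let $(X^l,X'^l)$, indexed by all inputs, be centered Gaussian with covariances $\sigma^2Q^{l-1}$, $\sigma'^2Q'^{l-1}$ and cross-covariance $\bar\rho P^{l-1}$. Let $Q^l,Q'^l,P^l$ be the corresponding second-moment matrices of $(S_\varepsilon(X^l),S_{\varepsilon'}(X'^l))$.

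**Lemma B.1.** In each hidden layer, the empirical law of $(X^l_i,X'^l_i)$ converges weakly in probability to the law of $(X^l,X'^l)$. The output currents converge in law. Moreover,

$$\langle\nabla f^\varepsilon(\zeta;x),g^{\varepsilon'}(\zeta';x')\rangle\to\mu_\varepsilon\,r^\top\hat M^{L+1}r$$

in probability, where $\hat M^1=K^0(x,x')$ and

$$\hat M^{l+1}=P^l(x,x')+\bar\rho\,\mathbb E\big[DS_\varepsilon(X^l(x))\,\hat M^lJ_{\varepsilon'}(X'^l(x'))^\top\big]. \tag{S.6}$$

For $l=L$, the first term is multiplied by $\alpha$.

*Proof.* Given the lower layers, the neurons of a layer are independent and identically distributed. Each current is a normalized sum of independent centered weights times bounded vectors. Lyapunov's central limit theorem and Chebyshev's inequality prove the first two claims by induction.

For the last claim, evaluate the chain rule forwards. Let $U^l_i$ and $Y^l_i$ be the Jacobians of $X^l_i$ and $s^l_i$ with respect to $\zeta$. Then $Y^0=0$ and

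$$U^l_i=V^l_i+m^{-1/2}\sum_jW^l_{ij}Y^{l-1}_j,\qquad Y^l_i=DS_\varepsilon(X^l_i)U^l_i .$$

Here $V^l_i$ has the column $m^{-1/2}\omega^l_{ij}s^{l-1}_j$ at connection $(l,i,j)$, and zero columns elsewhere. Define $U',Y',V'$ in the same way with $J_{\varepsilon'}$ and $\omega'=w$, taking $\omega'=\alpha w$ in the readout. The inner product equals $r^\top U^{L+1}(U'^{L+1})^\top r$.

The $V_i^l$ use disjoint columns and have norms bounded by a common $O_P(1)$. By induction, the stacked matrices $Y^l,Y'^l$ have operator norm $O_P(1)$. Disjointness of columns also gives

$$U^l_i(U'^l_i)^\top=\frac1m\sum_j\omega_{ij}\omega'_{ij}\,s_j{s'_j}^{\top}+\frac1m\sum_{j,j'}W_{ij}W'_{ij'}\,Y_j{Y'_{j'}}^{\top},$$

where $s,s',Y,Y'$ belong to layer $l-1$. Given the lower layers, its mean is

$$\frac{\mu_\varepsilon}m\sum_js_j{s'_j}^\top+\frac{\bar\rho}m\sum_jY_j{Y'_j}^\top,$$

with a factor $\alpha$ on the first term in the readout. The weights have finite fourth moments, so each entry has conditional variance at most $C/m+Cm^{-2}|YY'^\top|^2$. This is $O_P(1/m)$, because $YY'^\top$ has $mT$ rows and operator norm $O_P(1)$.

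Suppose the conditional mean tends to $\mu_\varepsilon\hat M^l$, as it does for $l=1$. Then $U^l_i(U'^l_i)^\top$ may be replaced by this limit in averages over $i$. Convergence of the empirical law gives

$$\frac1m\sum_iY^l_i(Y'^l_i)^\top\to\mu_\varepsilon\,\mathbb E\big[DS_\varepsilon\,\hat M^lJ_{\varepsilon'}^\top\big].$$

This closes the induction. ∎

### B.4 Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Mark the smooth network by tildes. We show by induction that $\|s^l-\tilde s^l\|$ and $\|J(X^l)-J_\varepsilon(\tilde X^l)\|$ are negligible. By (S.2) and the claim for the previous layer, $\|X^l-\tilde X^l\|$ is negligible.

Fix $\varepsilon<a'<a<1$. Discard the neurons for which $\tilde X_i^l$ is within $2a$ of $\mathcal H$ or has norm at least $1/a$. By Lemmas 3.2 and B.1, their fraction is at most $Ca+o_P(1)$, with $C$ independent of $\varepsilon$. Also discard those with $|X^l_i-\tilde X^l_i|>a'$, whose fraction is negligible.

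Each remaining neuron has $S(X^l_i)=S_\varepsilon(\tilde X^l_i)$. Its two backward matrices differ by at most the modulus of continuity at $2a'$ of the finitely many $J_s$ on the ball of radius $1/a+1$. Letting $m\to\infty$, $\varepsilon\to0$, $a'\to0$ and $a\to0$, in this order, proves the claim.

Now (S.2)–(S.5) show that $|g-g^\varepsilon|$ is negligible. Given the hidden layers and the readout factors, $f-f^\varepsilon$ is centered Gaussian. Its variance is at most $C\|s^L-\tilde s^L\|^2+C\|\Xi^{L+1}-\Xi^{\varepsilon,L+1}\|^2$, which is negligible. ∎

*Proof of Lemma 4.2.* All bounds are uniform over $|h|\le R$. By (S.3), each weight matrix changes by $O_P(\sqrt{\log m})$ in Frobenius norm. The maps $S_\varepsilon,DS_\varepsilon,J_\varepsilon$ are Lipschitz, so all activations and backward matrices change by $o_P(1)$ in $\|\cdot\|$. With the multipliers held fixed, (S.4) and (S.5) show that both gradients change by $o_P(1)$.

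The multipliers of $\nabla f^\varepsilon$ change by $O_P(\sqrt{\log m})$ in Euclidean norm. In (4), each multiplies a number of size at most $Cm^{-1}\max_i|e_i|+Cm^{-1/2}=O_P(m^{-1/2})$. Their contribution is also $o_P(1)$. ∎

### B.5 Lemma 4.3

*Covariances.* As $(\varepsilon,\varepsilon')\to0$, we have $\sigma,\sigma'\to1$, $\mu_\varepsilon\to\mu$ and $\bar\rho\to\rho_0$. In the first two modes $\rho_0=\rho$. In mask mode $\rho_0$ is the conditional probability that one score exceeds $z_p$ given that the other does. In all cases $0<\rho_0<1$, and $\rho_0\to1$ as $\rho\uparrow1$.

Off $\mathcal H$, the maps $S_\varepsilon,J_\varepsilon$ converge locally uniformly to $S,J$. A centered Gaussian gives $\mathcal H$ mass zero. By induction, $Q^l,Q'^l\to K^l$, and $P^l$ has a limit $P^l_\rho$. The limiting pair $(X^l,X'^l)$ is exchangeable, so the full matrix $P^l_\rho$ is symmetric. The same continuity argument gives $P^l_\rho\to K^l$ as $\rho\uparrow1$. With Lemmas B.1 and 4.1, this proves (b).

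*Removing the smoothing.* We show by induction that $\hat M^l$ has a limit $M^l_\rho$ whose columns lie in the range of $\Sigma=K^{l-1}(x,x)$. This holds for $\hat M^1=x^\top x'$.

Write $M^l_\rho=\Sigma^{1/2}Y$ and $\Sigma_\varepsilon=Q^{l-1}(x,x)$, and abbreviate $X=X^l(x)$, $X'=X'^l(x')$. The derivative $DS_\varepsilon$ is $O(1/\varepsilon)$ and is supported within $\varepsilon$ of $\mathcal H$. Lemma 3.2 therefore gives $\mathbb E|DS_\varepsilon(X)|\le C$, uniformly in $\varepsilon$. So in (S.6) we may replace $\hat M^l$ by $\Sigma_\varepsilon^{1/2}Y$.

Let $\kappa^2=\sigma^2-\bar\rho^2/\sigma'^2$, which tends to $1-\rho_0^2>0$. Subtracting $\kappa^2\Sigma_\varepsilon$ from the covariance of $X$ leaves the joint covariance of $(X,X')$ positive semidefinite, since what remains is a rescaled second-moment matrix. Hence

$$X=X^\circ+\kappa\Sigma_\varepsilon^{1/2}\xi,$$

with $\xi$ standard Gaussian and independent of $(X^\circ,X')$. Integration by parts in $\xi$ gives

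$$\mathbb E\big[DS_\varepsilon(X)\Sigma_\varepsilon^{1/2}YJ_{\varepsilon'}(X')^\top\big]=\kappa^{-1}\,\mathbb E\big[S_\varepsilon(X)\,\xi^\top YJ_{\varepsilon'}(X')^\top\big].$$

The right side converges to the same expression with $S$, $J$ and the limiting Gaussians. Its columns, like those of $P^l_\rho(x,x')$, lie in the range of $K^l(x,x)$, because $S(X)$ does almost surely. This closes the induction and defines $\Theta_\rho=r^\top M^{L+1}_\rho r$.

In the limit, $X^\circ$ lies in the range of $\Sigma$. Condition on $(X^\circ,X')$, undo the integration by parts using (S.1), and average. The limit becomes

$$\sum_c\pi_c\,\mathbb E\big[\Delta(X)\,c^\top M^l_\rho\,J(X')^\top\,\big|\,c\cdot X=\theta\big]. \tag{S.7}$$

*The limit $\rho\uparrow1$.* Care is needed because $J$ can jump on the same hyperplanes as $S$. As in Appendix A, write the two Gaussian families as $AZ$ and $AZ'$. Then $R=\mathbb EZ'Z^\top=\rho_0A^+P_\rho^{l-1}(A^+)^\top$ is symmetric, has norm at most $\rho_0<1$, and tends to $I$. Given $Z=z$, the vector $Z'$ has law $N(Rz,I-R^2)$.

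Fix a hyperplane $n\cdot z=\theta$ from (S.7), with $n=A_x^\top c$. Take a point $z$ on it that lies on no other hyperplane of any input; almost every point qualifies. Conditionally, $Z'\to z$ in probability. The variable $n\cdot Z'-\theta$ has mean $-n^\top(I-R)z$ and positive variance $n^\top(I-R^2)n$. Once $R$ is positive semidefinite,

$$\frac{(n^\top(I-R)z)^2}{n^\top(I-R^2)n}\le\frac{(n^\top(I-R)z)^2}{n^\top(I-R)n}\le z^\top(I-R)z\to0 .$$

Each side of the hyperplane thus has limiting probability $\frac12$, and

$$\mathbb E[J(A_{x'}Z')\mid Z=z]\to\bar J(A_{x'}z).$$

Dominated convergence and induction on $l$ turn (S.7) into (6). Therefore $\Theta_\rho\to\Theta$. We also obtain that the columns of $M^l(x,x')$ lie in the range of $K^{l-1}(x,x)$. ∎

### B.6 Theorem 4.4

Fix $\tau$. At initialization, $f$ and $|g|$ are $O_P(1)$. If $|v_0|,\dots,|v_{k-1}|$ are $O_P(1)$, Lemma 3.3 shows that $f(\zeta_k)$ and $|g(\zeta_k)|$ are $O_P(1)$, and hence so is $|v_k|$. By induction this holds at every fixed step.

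Apply Lemma 3.3 again, letting $m\to\infty$, $\varepsilon\to0$ and $R\to\infty$ in this order. It shows that the conclusion of Lemma 4.1 holds at every $\zeta_k$.

Let $\zeta^\circ_0=\zeta_0$ and $\zeta^\circ_{k+1}=\lambda\zeta^\circ_k+\tau\xi_k$. Each $(w,\zeta^\circ_k)$ has the initial law, and $\zeta^\circ_k,\zeta^\circ_j$ have correlation $\lambda^{k-j}$ for $j<k$. Moreover,

$$\zeta_k-\zeta^\circ_k=-\sum_{j<k}\lambda^{k-1-j}v_j,$$

which has norm $O_P(1)$. Lemma 4.2 gives

$$f^\varepsilon(\zeta_k)=f^\varepsilon(\zeta^\circ_k)-\sum_{j<k}\lambda^{k-1-j}\langle\nabla f^\varepsilon(\zeta^\circ_k),v_j\rangle+o_P(1).$$

Inside $v_j$, replace $g(\zeta_j)$ by $g^{\varepsilon'}(\zeta_j)$. For fixed $\varepsilon$ the error is negligible as $\varepsilon'\to0$, since $|\nabla f^\varepsilon|=O_P(1)$. Next replace $g^{\varepsilon'}(\zeta_j)$ by $g^{\varepsilon'}(\zeta^\circ_j)$ using Lemma 4.2, and apply Lemma 4.3(a). Finally replace both values of $f^\varepsilon$ by those of $f$. Taking $m\to\infty$, then $\varepsilon'\to0$, then $\varepsilon\to0$, we obtain

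$$f_k(x)=f(\zeta^\circ_k;x)-\eta\sum_{j<k}\lambda^{k-1-j}\sum_{x'\in\mathcal D}\Theta_{\lambda^{k-j}}(x,x')\big(f_j(x')-y(x')\big)+o_P(1).$$

Now let $\tau\to0$. The coefficients tend to those of the summed form of (7). By Lemma 4.3(b), $f(\zeta^\circ_k)-f_0$ tends to zero in probability in this iterated limit. Also $\mathbb E|f_0|^2$ is bounded independently of $\tau$ and $m$. Induction on $k$ gives

$$\lim_{\tau\to0}\limsup_{m\to\infty}\mathbb P(|f_k-F_k|>\delta)=0 .$$

A union bound over the steps finishes the proof. ∎

## C Proofs of Convergence for Standard Surrogates

*Proof of Lemma 4.5.* Let $N_t$ be the number of spikes of $X'$ up to time $t$, minus that of $X$. We prove by induction that

$$N_t\ge0\qquad\text{and}\qquad h_t-h'_t\le\theta N_t .$$

Write $N=N_{t-1}$. The hypothesis gives $u_t-u'_t\le\theta N$. There are four cases.

- If neither neuron fires, $h_t-h'_t\le\beta\theta N\le\theta N$.
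- If both fire, $h_t-h'_t=0$.
- If only the primed neuron fires, $N_t=N+1$ and $h_t-h'_t=\beta u_t<\theta$.
- If only the unprimed neuron fires, $u_t>u'_t$ forces $N\ge1$. Then $N_t=N-1\ge0$ and $h_t-h'_t=-\beta u'_t\le\beta(\theta N-u_t)\le\theta N_t$. ∎

*Proof of Theorem 4.6.*

*Separation persists.* We claim that for distinct $x,x'\in\mathcal D$, the variables $c\cdot X^l(x)$ and $c'\cdot X^l(x')$ are almost surely equal only if both vanish. For $l=1$ this is the hypothesis. Equality in layer $l+1$ means that $c\cdot S(A_xz)=c'\cdot S(A_{x'}z)$ almost everywhere in layer $l$. By induction, the two sides can jump only across disjoint families of hyperplanes. So neither jumps, and both equal their value $0$ near the origin.

*The narrow limit.* As $b\to0$, we have $\psi(u-\theta)\to\gamma\mathbf 1\{u=\theta\}$, and the matrices (2) stay uniformly bounded. By dominated convergence, $\Theta$ tends to the kernel $\Theta^0$ computed with this indicator. The limiting $\bar J$ vanishes off $\mathcal H$ and is a polynomial in $\gamma$ without constant term.

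For $x\ne x'$, separation implies that $X'\notin\mathcal H$ almost surely given $c\cdot X=\theta$. Hence

$$\Theta^0(x,x')=\alpha\,r^\top K^L(x,x')r+d_x(\gamma)\,\mathbf 1\{x=x'\}. \tag{S.8}$$

The polynomial $d_x$ does not depend on $\psi_0$ or on the other inputs, and $d_x(0)=0$.

*The diagonal is positive.* Let $\Sigma=K^{L-1}(x,x)$, so that $M^L(x,x)=\Sigma+O(\gamma)$. To first order in $\gamma$, row $t$ of $J_s$ is $\gamma\mathbf 1\{u_t=\theta\}c_t^\top$, where $c_t$ is the window that gives $u_t$ under the pattern $s$.

Given $c\cdot X=\theta$, the equality $u_t=\theta$ occurs, up to a null event, only when $c_t\cdot X$ and $c\cdot X$ are the same random variable. In that case $c^\top\Sigma c_t=\operatorname{Var}(c\cdot X)$. Therefore

$$d_x'(0)=T^{-2}\sum_c\pi_c\operatorname{Var}(c\cdot X)\ \mathbb E\big[(\mathbf 1\cdot\Delta)\,\bar n\,\big|\,c\cdot X=\theta\big],$$

where $\bar n$ counts the times with $u_t=\theta$, averaged over the patterns $S$ and $S^-$. Lemma 4.5 gives $\mathbf 1\cdot\Delta\ge0$. If $\Delta\ne0$, then $u_t=\theta$ at the first time the patterns differ, so $\bar n\ge1$.

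It remains to see that the spike count $\mathbf 1\cdot S(A_xz)$ jumps across some facet. It vanishes near $z=0$. The windows starting at time $1$ form a basis of $\mathbb R^T$. So if $A_x\ne0$, one of them satisfies $c\cdot A_xz>\theta$ on an open set, and this forces a spike there. The count is thus not constant, and the next covariance is nonzero. Starting from $x\ne0$, the argument applies in every layer.

Hence $d'_x(0)>0$. Choose $\gamma_0(x)$ so that $d_x>0$ on $(0,\gamma_0(x))$. Then (S.8) is positive definite, and so is $\Theta+\Theta^\top$ for small $b$. ∎

## D Proof of Theorem 6.1

*Step 1: Expansion of the kernel.* We use inputs with $x^\top x=\Sigma=\operatorname{diag}(1,\sigma^2)$. On such inputs $\Theta(x,x')=\Phi(x^\top x')$ for a fixed function $\Phi$. For $X\sim N(0,\Sigma)$, define the mean true and mean surrogate sensitivities

$$A=\Sigma^{-1}\mathbb E[(r\cdot S(X))X]=\sum_c\pi_c\,\mathbb E[r\cdot\Delta\mid c\cdot X=\theta]\,c,\qquad B=\mathbb E\,J(X)^\top r .$$

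The two expressions for $A$ agree by (S.1).

Let $P$ be the cross-covariance of $X$ and $X'$. Differentiating their joint density at $P=0$ gives

$$r^\top K^1r=(\mathbb E\,r\cdot S)^2+A^\top PA+o(|P|).$$

In (6) we have $M=P$, and the law of $X'$ given $X$ tends to $N(0,\Sigma)$ in total variation as $P\to0$. Thus

$$\Phi(P)=\Phi(0)+A^\top P(\alpha A+B)+o(|P|). \tag{S.9}$$

*Step 2: For small $\sigma$, $B$ is not parallel to $A$.* Let $q$ be the density of $u_2=h_1+X_2$. From (1) and (2),

$$2A_2=q(\theta),\qquad2B_2=\int\psi(u-\theta)q(u)\,du,\qquad2B_1=\mathbb E\psi(X_1-\theta)+O(B_2).$$

Put $\ell=(1-\beta)\theta$. Since $h_1<\beta\theta$, a spike at time $2$ requires $X_2>\ell$. So as $\sigma\to0$ we have $2A_1\to\varphi(\theta)>0$, and $B_1/A_1$ stays bounded. Also $0<q(\theta)\le\sigma^{-1}e^{-\ell^2/(2\sigma^2)}$.

Suppose first that $\psi(u^*-\theta)>0$ for some $u^*<\theta$. Choose $h^*<\beta\theta$ with $|u^*-h^*|<\ell$. The variable $h_1$ gives positive mass to every neighborhood of $h^*$. Hence, for $\sigma\le1$, we have $B_2\ge c_0e^{-\ell'^2/(2\sigma^2)}$ with some $c_0>0$ and $0<\ell'<\ell$. It follows that $B_2/A_2\to\infty$.

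Otherwise $\psi(u-\theta)=0$ for all $u\le\theta$. For $u>\theta$, comparing the normal densities given $h_1$ yields $q(u)\le q(\theta)e^{-(u-\theta)\ell/\sigma^2}$. So $B_2/A_2\to0$ and $B_2\to0$, while

$$B_1/A_1\to\mathbb E\psi(X_1-\theta)/\varphi(\theta)>0 .$$

In both cases we can fix a rational $\sigma^2$ with $A_1,A_2>0$ and $B_1/A_1\ne B_2/A_2$. The vector $(A_2,-A_1)$ is orthogonal to $A$ but not to $\alpha A+B$. Perturbing its direction gives positive integers $k_1,k_2$ such that $v=(k_1,-k_2)$ satisfies

$$\Lambda_0:=(v\cdot A)\big(v\cdot(\alpha A+B)\big)<0 .$$

*Step 3: The dataset.* Choose a small amplitude $a$ for which $n_1=1/a^2$ and $n_2=\sigma^2/a^2$ are integers exceeding $k_1$ and $k_2$. Take four disjoint groups $G_+,G_-,G_1,G_2$ of $D$ channels each. An input with label $y\in\{+,-\}$ fires

- at time $1$, $k_1$ channels of $G_y$ and $n_1-k_1$ channels of $G_1$;
- at time $2$, $k_2$ channels of $G_{-y}$ and $n_2-k_2$ channels of $G_2$.

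Let $\mathcal D$ consist of all such inputs. Each has $x^\top x=\Sigma$. Comparing the activity of $G_+$ and $G_-$ at time $1$ separates the labels linearly.

*Step 4: A negative eigenvalue.* Fix $x$ and draw $x'$ uniformly from one class. Let $E_{tt'}$ be the matrix units. Up to $O(D^{-2})$, the nonzero values of $x^\top x'$ have these probabilities:

| Value | Same label | Opposite label |
|---|---|---|
| $a^2E_{tt}$ | $(k_t^2+(n_t-k_t)^2)/D$ | $(n_t-k_t)^2/D$ |
| each of $a^2E_{12}$, $a^2E_{21}$ | $0$ | $k_1k_2/D$ |

All other nonzero values have total probability $O(D^{-2})$, and they range over a finite set independent of $D$. By (S.9),

$$\Lambda:=y(x)\sum_{x'}\Theta(x,x')y(x')=\frac{|\mathcal D|}{2D}\big(a^2\Lambda_0+o(a^2)+O_a(1/D)\big).$$

Choosing $a$ small and then $D$ large makes $\Lambda<0$.

Permutations within groups and the exchange of $G_+$ with $G_-$ act transitively on $\mathcal D$. They preserve $y(x)\Theta(x,x')y(x')$, so all row and column sums of this matrix equal $\Lambda$. Thus $y^\top\Theta=\Lambda y^\top$, and (7) gives

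$$y\cdot(F_k-y)=(1+\eta|\Lambda|)^k\,\big(y\cdot f_0-|\mathcal D|\big).$$

By Lemma 4.3(b), $y\cdot f_0$ converges to a centered Gaussian, which has no atom at $|\mathcal D|$. The last factor is therefore bounded away from zero with probability at least $1-\delta/2$ for large $m$. Take $k$ large and apply Theorem 4.4. ∎

## E Proof of Theorem 6.3

*Step 1: The kernel is a Gram matrix.* For an input $x$, let $\hat J_x=DS^{\sqrt\varrho}$ be the rule (8) with $\sqrt\varrho$ in place of $\varrho$. We claim that, when the columns of $M$ lie in the range of $K^{l-1}(x,x)$,

$$\mathcal T^l(M)=\mathbb E\big[\hat J_x(X)\,M\,\hat J_{x'}(X')^\top\big]. \tag{S.10}$$

Let $\tilde X,\tilde X'$ have the laws of $X,X'$, and be independent of each other and of $(X,X')$. The Gaussian pairs

$$\big(X,\ \varrho X'+\sqrt{1-\varrho^2}\,\tilde X'\big)\quad\text{and}\quad\big(\sqrt\varrho X+\sqrt{1-\varrho}\,\tilde X,\ \sqrt\varrho X'+\sqrt{1-\varrho}\,\tilde X'\big)$$

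have the same covariance. Define $S_\varepsilon^\varrho$ from $S_\varepsilon$ as $S^\varrho$ was defined from $S$. Differentiating under the expectation and using $\Pi M=M$, we get

$$\mathbb E\big[DS_\varepsilon(X)\,M\,DS^\varrho_{\varepsilon'}(X')^\top\big]=\mathbb E\big[DS^{\sqrt\varrho}_\varepsilon(X)\,M\,DS^{\sqrt\varrho}_{\varepsilon'}(X')^\top\big].$$

By (8), each Gaussian-smoothed Jacobian converges pointwise and boundedly when its mollifier is removed. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. The right side tends to that of (S.10).

On the left, write $X=A_xZ$ and $M=A_xY$. After $\varepsilon'\to0$, the factor $J(A_{x'}Z)$ is smooth with bounded derivatives. Integrate by parts in $Z$, let $\varepsilon\to0$, and integrate back using (S.1). The result is (6), which proves (S.10).

By Appendix B.5, (S.10) applies to every $M^l$. It maps positive semidefinite block matrices to positive semidefinite block matrices. By induction $M^l\succeq K^{l-1}$, and $\Theta$ is symmetric positive semidefinite.

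For $v\in\mathbb R^{\mathcal D}$, use the factorization of $K^{L-1}$ to define

$$\Psi(z)=\sum_xv_x\,r\cdot S(A_xz),\qquad\hat\Psi(z)=\mathbb E\,\Psi\big(\sqrt\varrho z+\sqrt{1-\varrho}\,Z\big).$$

Then (S.10) and $M^L\succeq K^{L-1}$ give

$$v^\top\Theta v\ge\mathbb E\Big|\sum_xv_xA_x^\top\hat J_x(A_xZ)^\top r\Big|^2=\mathbb E|\nabla\hat\Psi(Z)|^2 .$$

If this vanishes, $\hat\Psi$ is constant. Passing from $\Psi$ to $\hat\Psi$ multiplies each Hermite coefficient by a nonzero number, so $\Psi$ is constant almost everywhere. It vanishes near $0$, so $\Psi=0$ almost everywhere.

*Step 2: The last spikes are linearly independent.* Let $\mathcal D$ be resolvable and $x\in\mathcal D$. We show that, in every layer, $s_T(x)$ is not in the linear span of the variables $s_t(x')$ with $x'\in\mathcal D$ and $(x',t)\ne(x,T)$. Then $\Psi=0$ forces $v=0$, and $\Theta$ is positive definite.

In layer $1$ the currents are $x'^\top z$, with $z$ standard Gaussian in $\mathbb R^d$. Scale down the vector in condition 2 of Definition 6.2 until $u_T=\theta$. The earlier potentials remain strictly below $\theta$. By condition 1, we can move $z$ slightly within the hyperplane $z\cdot xc^\circ=\theta$ so that it lies on no hyperplane of another input. Near this point $s_T(x)$ jumps and all the other spike variables are constant. This proves the claim in layer $1$.

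Suppose the claim holds in layer $l$. The covariance of the next currents is the Gram matrix of these spike variables. So $X^{l+1}_T(x)$ has positive conditional variance given all the other currents. Those currents determine $h_{T-1}(x)$ and all the other spikes of layer $l+1$. But

$$s_T(x)=\mathbf 1\{X^{l+1}_T(x)\ge\theta-h_{T-1}(x)\}$$

takes both values with positive conditional probability. It is therefore not a function of the other spikes, which closes the induction.

*Step 3: Resolvable datasets.* Consider a spike dataset with a bias channel. If $xc^\circ=x'c$, the bias coordinate forces $c=c^\circ$. Each row of $(x-x')/a$ then gives a polynomial with coefficients in $\{-1,0,1\}$ that vanishes at $\beta$. A nonzero polynomial of this kind has no transcendental root, and by the rational root theorem no rational root in $(0,1)$. So $x=x'$, which is condition 1.

For condition 2, put a positive weight on the bias channel alone. The potential increases strictly until the first spike, so a suitable weight places that spike at time $T$.

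In the dataset of Appendix D, the vector $xc^\circ$ has $n_1$ entries equal to $\beta a$ and $n_2$ entries equal to $a$. It determines $x$ and differs from every single frame, which is condition 1. The two frames of $x$ are orthogonal, so a large multiple of the second frame satisfies condition 2. ∎
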